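# The Price of Feature Selection for K-Median and (K, z)-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection replaces a high-dimensional data set by a few of its own columns, suitably weighted, before the data are clustered. For K-means, $O(K/\varepsilon^2)$ features are known to lose only a factor $1+\varepsilon$. For K-median, and for the other powers $z$ of the Euclidean distance, the known dimension reductions create artificial features, and the power of selecting original features has remained open.

We settle this question for every $z\ge1$. For K-median the best possible factor is exactly $\sqrt2$. A polynomial-time algorithm attains $\sqrt2+\varepsilon$ with $K\cdot\mathrm{poly}(1/\varepsilon)$ features, and no choice of $o(p)$ of the $p$ features guarantees a smaller constant. For $1\le z<2$ the exact factor is $2^{1-z/2}$. For $z>2$ we determine the whole trade-off between the number of features and the loss, up to constant factors. A bounded loss takes $\Theta(K^{2/z}p^{1-2/z})$ features when $2<z\le4$, and $\Theta(p)$ features when $z>4$. Thus K-means is the only one of these objectives for which a dimension-free number of features is nearly lossless.

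## 1 Introduction

Center-based clustering divides $n$ observations into $K$ groups so that each observation lies near the center of its group. In $(K,z)$-clustering, the cost is the sum of the $z$th powers of the distances to the centers. The case $z=2$ is K-means. The case $z=1$ is K-median, the usual choice when the data contain outliers, and large $z$ is used when no observation should be served badly.

When the number $p$ of features is large, the dimension is commonly reduced first. *Feature extraction* builds new coordinates from all the old ones. *Feature selection* keeps $s$ original coordinates and assigns them weights, so that the clusters can be described by a few measured quantities. Sparse K-means [11] is a widely used method of the second kind.

Feature extraction is well understood for all $z$. Makarychev, Makarychev and Razenshteyn [9] showed that a random projection to $O(\varepsilon^{-2}\log(K/\varepsilon))$ dimensions preserves the cost of every partition within $1+\varepsilon$. Sohler and Woodruff [10] obtained a data-dependent reduction by projecting onto a subspace and recording each point's distance to it; see also [7]. These reductions, however, mix all the features.

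For feature selection, the theory concerns K-means. Boutsidis, Zouzias, Mahoney and Drineas [3] proved a factor $3+\varepsilon$ with $O(K\log K/\varepsilon^2)$ features, and Boutsidis and Magdon-Ismail [2] gave deterministic algorithms. Cohen, Elder, Musco, Musco and Persu [5] reached $1+\varepsilon$ with $O(K/\varepsilon^2)$ features. These analyses rely on the K-means cost being a sum of contributions of individual features, which fails for $z\ne2$. To our knowledge, neither a guarantee nor an impossibility result was known for any other $z$.

In this paper we show that selection, unlike extraction, depends strongly on $z$. The table gives the worst-case ratio between the cost of the partition found on the best $s$ features and the optimal cost.

| Exponent | Ratio with $s$ features | Features needed for a bounded ratio |
|---|---|---|
| $1\le z<2$ | $2^{1-z/2}\pm o(1)$ for $K\ll s\ll p$ | $\Theta(K)$ |
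| $z=2$ (known [5]) | $1+o(1)$ for $s\gg K$ | $\Theta(K)$ |
| $2<z\le4$ | $\Theta\big(1+\frac Ks(\frac ps)^{z/2-1}\big)$ | $\Theta(K^{2/z}p^{1-2/z})$ |
| $z>4$ | $\Theta\big((\frac ps)^{z/2-2}+\frac Ks(\frac ps)^{z/2-1}\big)$ | $\Theta(p)$ |

The obstacle is noise that occupies only a few coordinates of each observation. Selection hides this noise for most observations and magnifies it for the rest. For $z<2$, hiding it costs at most the factor $2^{1-z/2}$, and the main difficulty is to prevent magnification from costing more. We do this by adapting the sampling rate to the data. For $z>2$, magnification is the dominant effect.

Section 2 defines the problem and presents the algorithm and the theorems. Section 3 describes the data sets behind the lower bounds. Section 4 concludes, and Section 5 contains all proofs.

## 2 Feature Selection for (K, z)-Clustering

### 2.1 Notions and Notation

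Let $\mathbf X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$, and let $K\ge2$ and $z\ge1$. For weights $w\in[0,\infty)^p$, write $W=\mathrm{diag}(w)$, $S=W^{1/2}$ and $\|y\|_w=\|Sy\|$. The number of selected features is $\|w\|_0$. For a partition $\mathcal C$ of the observations into at most $K$ clusters, put
$$\mathrm{cost}_w(\mathcal C)=\sum_{C\in\mathcal C}\min_{\mu\in\mathbb R^p}\sum_{i\in C}\|Sx_i-\mu\|^z .$$
We write $\mathrm{cost}(\mathcal C)$ when $w=\mathbf 1$, and $\mathrm{OPT}=\min_{\mathcal C}\mathrm{cost}(\mathcal C)$. As in [2, 3, 5], a partition computed from the selected features is judged by its cost on the full data.

**Definition 1.** The *price of feature selection* is
$$R_z(K,p,s)=\sup_{n,\ \mathbf X\in\mathbb R^{n\times p}}\ \inf_{\|w\|_0\le s}\ \max_{\mathcal C\in\arg\min \mathrm{cost}_w}\ \frac{\mathrm{cost}(\mathcal C)}{\mathrm{OPT}},$$
where $0/0=1$.

A finite price requires $s\ge K-1$ when $p\ge K$. Indeed, with fewer features two of $K$ standard basis vectors coincide.

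For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projection onto a subspace $U$ is $P_U$. Implicit constants depend only on $z$. Running times count real arithmetic operations, with powers and eigendecompositions treated as exact.

### 2.2 Reformulation of the Weighted Cost

We first compute $K$ reference centers of cost $A=O(\mathrm{OPT})$, for example by local search over the data points [8]. Let $a_i$ be the reference center of $x_i$ and let $y_i=x_i-a_i$, so that $A=\sum_i\|y_i\|^z$. Put $\omega_i=\|y_i\|^{z-2}$, with $\omega_i=0$ if $y_i=0$. The matrix $Q=\sum_i\omega_iy_iy_i^\top$ has trace $A$.

Fix an integer $m$ with $K\le m\le p$. Let $V$ be the span of the reference centers and the $m$ leading eigenvectors of $Q$, so that $\dim V\le 2m$. Write
$$x_i=v_i+e_i,\qquad v_i=P_Vx_i,\qquad r_i=\|e_i\|.$$
Since $e_i=P_{V^\perp}y_i$, we have $\sum_ir_i^z\le A$. Moreover, $\sum_i\omega_ie_ie_i^\top$ has trace at most $A$ and norm at most $A/m$.

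Let the columns of $B$ be an orthonormal basis of $V$. Let $E$ have columns $\sqrt{m\omega_i/A}\,e_i$, with $E=0$ if $A=0$. Since $B^\top E=0$, the matrix $Z=[B,E]$ satisfies
$$\|Z\|\le1,\qquad \|Z\|_F^2\le3m. \tag{1}$$

**Definition 2.** For $0<\delta\le1/2$, a weight vector $w$ is *$\delta$-admissible* if
$$\|Z^\top(W-I)Z\|\le\delta\qquad\text{and}\qquad\|w\|_\infty\le 2p/m .$$

The admissible vectors form a convex set that contains $\mathbf 1$. For $t\in[0,\infty)^n$, define
$$L(\mathcal C,t)=\sum_{C\in\mathcal C}\min_{\mu\in V}\sum_{i\in C}\big(\|v_i-\mu\|^2+t_i^2\big)^{z/2}.$$

**Theorem 1.** *Let $1\le z\le2$ and $m\ge K/\delta^2$. Let $w$ be $\delta$-admissible, and put $t_i=\|e_i\|_w$. Then every partition $\mathcal C$ satisfies*
$$|\mathrm{cost}_w(\mathcal C)-L(\mathcal C,t)|\le128\,\delta\,\big(L(\mathcal C,t)+A\big).$$

Two comments are in order.

- For $w=\mathbf 1$ we have $t=r$, and this is a representation of the kind introduced in [10]. The conditions on $w$ are a reweighted form of those used for K-means in [5].
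- Up to a small error, selection only replaces the lengths $r_i$ by $t_i$. For $z=2$ this shifts all costs by the same constant. For $z\ne2$ it can change the order of the partitions.

### 2.3 A Selection Algorithm for $1\le z<2$

Put
$$q=z/2,\qquad \kappa=2^{1-q},\qquad \sigma=\kappa-1,\qquad \psi(u)=\max\{-\sigma u,\ u^q-\kappa\}\quad(u\ge0).$$
For each $i$ with $r_i>0$, let $\rho_i(w)=\|e_i\|_w^2/r_i^2$. Sums that involve $\rho_i$ run over these indices only. Define
$$\Psi(w)=\sum_ir_i^z\,\psi(\rho_i(w)).$$
We will show that $\Psi(w)$ bounds the loss beyond the factor $\kappa$. A hidden residual ($\rho_i=0$) contributes zero. A preserved residual ($\rho_i=1$) contributes a negative amount, and a strongly magnified one contributes a positive amount. The algorithm finds a sampling rate at which the preserved residuals pay for the magnified ones.

Let $\beta\in(0,1-q)$ be the solution of
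$$\Big(1+\frac2{\sigma^2}\Big)^{1-q}\frac{\beta}{1-q-\beta}=\frac\sigma2 . \tag{2}$$

> **Algorithm 1.**
>
> **Input:** $\mathbf X$, $K$ and $\varepsilon\in(0,1)$. **Output:** weights $w$.
>
> 1. Set $\delta=c\,\varepsilon$ for a small constant $c=c(z)$, and set $m=\lceil K/\delta^2\rceil$. If $m>p$, return $\mathbf 1$.
> 2. Compute $V$ and $Z$. By Lemma 2, compute a list $\mathcal W$ of $\delta$-admissible vectors, each with $O(m/\delta^2)$ nonzero entries, whose average is at most $1$ in every coordinate. If $A=0$, return any member of $\mathcal W$.
> 3. With $w'$ uniform on $\mathcal W$, let
> $$g(\zeta)=\sum_ir_i^z\,\mathbb E\big[\rho_i(w')\mathbb 1\{\rho_i(w')\le\zeta\}\big].$$
> Let $T$ maximize $(g(\zeta)+\delta A)\,\zeta^{-\beta}$ over $\zeta\ge1$, and set $N=\lceil2T/\sigma^2\rceil$.
> 4. Let $w$ be the average of $N$ independent uniform draws from $\mathcal W$. Repeat this step until $\Psi(w)\le2\delta A$.

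The function $g$ is a nondecreasing, right-continuous step function. Hence the maximum in step 3 is attained at $1$ or at one of its jumps.

### 2.4 Theoretical Analysis

We begin with the guarantee of Algorithm 1.

**Theorem 2 (Upper bound for $z<2$).** *Let $1\le z<2$. Algorithm 1 runs in expected time polynomial in $n$, $p$ and $1/\varepsilon$, and selects $O(K\varepsilon^{-4-1/\beta})$ features. For all partitions $\widehat{\mathcal C},\mathcal C$ and all $\gamma\ge1$, its output satisfies*
$$\mathrm{cost}_w(\widehat{\mathcal C})\le\gamma\,\mathrm{cost}_w(\mathcal C)\quad\Longrightarrow\quad \mathrm{cost}(\widehat{\mathcal C})\le\gamma\,(2^{1-z/2}+\varepsilon)\,\mathrm{cost}(\mathcal C).$$

The next result shows that this constant cannot be improved, whatever the running time.

**Theorem 3 (Lower bound for $z<2$).** *For $1\le z<2$, $K\ge2$ and $1\le s\le p$,*
$$R_z(K,p,s)\ \ge\ 2^{1-z/2}\cdot\frac{1-(s+K)/(2p)}{(1+p^{-1/2})^{z/2}} .$$

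We add some remarks on Theorems 2 and 3.

- Together they give $R_z(K,p,s)\to2^{1-z/2}$ whenever $s/K\to\infty$ and $s/p\to0$. For K-median the limit is $\sqrt2$.
- For K-median with fixed $K$ and large $p$, even keeping half of the features can lose a factor $1.06$.
- Theorem 2 compares arbitrary pairs of partitions. It therefore covers approximate solvers, as well as constraints on the partition such as capacities or fairness requirements.
- The linear dependence on $K$ is optimal. We have not optimized the exponent of $1/\varepsilon$, which is below $41$ for $z=1$.

For $z>2$, no dimension-free number of features suffices.

**Theorem 4 (The trade-off for $z>2$).** *There is an absolute constant $C_0$ such that, for $z>2$, $K\ge2$ and $C_0K\le s\le p$,*
$$R_z(K,p,s)=\Theta\Big(1+\Big(\frac ps\Big)^{z/2-2}+\frac Ks\Big(\frac ps\Big)^{z/2-1}\Big).$$
*Weights attaining the upper bound can be computed in deterministic polynomial time. If the weighted problem is solved only within a factor $\gamma$, the upper bound holds with $K/s$ replaced by $K/s+\gamma-1$.*

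- The number of features needed for a bounded ratio jumps at $z=4$, from $\Theta(\sqrt{Kp})$ to $\Theta(p)$.
- The upper bound limits the weights in both $\ell_\infty$ and $\ell_0$, a pair of constraints used for sparse K-means in [4]. Here the $\ell_\infty$ constraint caps the magnification of noise.

## 3 Worst-Case Data Sets

The lower bounds use two data sets. Each has $K$ *heavy* points $h_1,\dots,h_K$, each repeated $M$ times, and at most $p$ *light* points, each occurring once. We take $M$ large after fixing all other parameters. Let $\xi_1,\dots,\xi_p$ be the standard basis.

*Instance 1.* Let $u=p^{-1/2}(1,\dots,1)$ and
$$\Gamma=\min\Big\{\sum_{j=1}^p\big[(1+w_j)^{z/2}-w_j^{z/2}\big]:\ w\ge0,\ \sum_jw_j=p,\ \|w\|_0\le s\Big\}.$$
Fix $0<H<\Gamma$. The light points are $u+\xi_j$ for $j\le p$. The heavy points are $h_k=(k-1)\eta u$, where $2M(\eta/2)^z=H$.

Merging two adjacent heavy points costs $H$ and frees a center for the light points. Every selection makes this exchange look profitable. This instance gives Theorem 3 and the second term of Theorem 4.

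*Instance 2.* Take disjoint blocks $J_1,\dots,J_K$ of $\ell=\lfloor p/K\rfloor\ge p/(2K)$ features each. The light points are $\xi_j$ for $j\in\bigcup_kJ_k$. The heavy points are $h_k=\eta\sum_{j\in J_k}\xi_j$, where $\eta$ is defined by
$$M\|h_k\|^z=H:=4^{-z-1}\Big(\frac p{8s}\Big)^{z/2}.$$

Here selection magnifies some light points so much that they take centers away from the heavy points. This instance gives the third term of Theorem 4.

## 4 Conclusion

We have determined what feature selection can achieve for each power of the Euclidean distance.

- For K-median the price is exactly $\sqrt2$, and for $1\le z<2$ it is $2^{1-z/2}$. It is reached within $\varepsilon$, efficiently, by $K\cdot\mathrm{poly}(1/\varepsilon)$ features.
- For $z>2$ the price depends on the dimension, and its behavior changes again at $z=4$.
- Random projections are nearly lossless for every fixed $z$, with a target dimension independent of $p$. Selection has this property only for $z=2$.

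Two finer questions remain. One is the optimal dependence on $\varepsilon$ in Theorem 2. The other is the exact constant for $2<z\le4$ when $K^{2/z}p^{1-2/z}\ll s\ll p$.

## 5 Appendix: Proofs

### 5.1 Auxiliary Lemmas

Lemmas 1–3 construct admissible weights and record their properties. Lemmas 4 and 5 serve the upper bounds, and Lemma 6 serves the lower bounds. The first lemma is the stable-rank extension, due to Cohen, Nelson and Woodruff [6], of the sparsification theorem of Batson, Spielman and Srivastava [1].

**Lemma 1 ([6]).** *Let $Y$ be a matrix with $p$ rows, $\|Y\|\le1$ and $\|Y\|_F^2\le m$, where $m\ge1$. For $\eta\in(0,1)$, a deterministic polynomial-time algorithm finds $w\ge0$ with $\|w\|_0=O(m/\eta^2)$ and $\|Y^\top(W-I)Y\|\le\eta$.*

**Lemma 2.** *In deterministic polynomial time one can compute a list of $\delta$-admissible vectors whose average is at most $1$ in every coordinate. Each has at most $C_1m/\delta^2$ nonzero entries, where $C_1\ge1$ is an absolute constant.*

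*Proof.* Put $\eta=\delta/2$. For a probability vector $\pi\in\mathbb R^p$, let
$$Y=3^{-1/2}\big[Z,\ \sqrt{m/p}\,I_p,\ \sqrt\pi\,\big],$$
where $\sqrt\pi$ is the column of square roots. By (1), $\|Y\|\le1$ and $\|Y\|_F^2\le2m$. Apply Lemma 1 with accuracy $\eta/9$. The three diagonal blocks give
$$\|Z^\top(W-I)Z\|\le\eta/3,\qquad \|w\|_\infty\le2p/m,\qquad \sum_j\pi_jw_j\le1+\eta/3. \tag{3}$$

We now use the standard multiplicative weights method. Let $\lambda=\eta/(6p)$. In round $l$, compute $w^l$ satisfying (3) for $\pi_j\propto\exp(\lambda\sum_{l'<l}w_j^{l'})$. Since $\lambda w_j^l\le\eta/3$, we have $e^{\lambda w_j^l}\le1+(1+\eta/3)\lambda w_j^l$. Hence each round multiplies $\sum_j\exp(\lambda\sum_{l'\le l}w_j^{l'})$ by at most $\exp(\lambda(1+\eta/3)^2)$.

After $N_0=\lceil27p\ln (2p)/\eta^2\rceil$ rounds, every coordinate of the average is at most
$$(1+\eta/3)^2+\frac{\ln p}{\lambda N_0}\le1+\eta .$$
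Divide all the vectors by $1+\eta$. Since $\|Z\|\le1$, the spectral error is then at most $\eta/3+\eta\le\delta$. ∎

**Lemma 3.** *Let $w$ be $\delta$-admissible. Then:*

*(a) $(1-\delta)\|v\|^2\le\|Sv\|^2\le(1+\delta)\|v\|^2$ for all $v\in V$.*

*(b) $\sum_i\omega_i\|P_{SV}Se_i\|^2\le4\delta^2A$.*

*(c) $\sum_i\omega_i\|P_USe_i\|^2\le2A\dim(U)/m$ for every subspace $U$.*

*Proof.* The blocks of $Z^\top(W-I)Z$ give
$$\|B^\top WB-I\|\le\delta,\qquad\|B^\top WE\|\le\delta,\qquad\|SE\|^2\le2.$$
The first bound is (a), and the third implies (c). The columns of $SB$ span $SV$, and $B^\top WE$ has rank at most $2m$. Therefore
$$\|P_{SV}SE\|_F^2\le(1-\delta)^{-1}\|B^\top WE\|_F^2\le4m\delta^2 .$$
Multiplying by $A/m$ gives (b). ∎

**Lemma 4.** *Let $1\le z<2$.*

*(a) For $d,t\ge0$ and $r>0$,*
$$(d^2+t^2)^q+(r^z-t^z)_+\le\kappa(d^2+r^2)^q+r^z\psi(t^2/r^2).$$

*(b) For $u,u'\ge0$, $\ \psi(u+u')\le\psi(u)+(u')^q$.*

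*(c) If a random variable $Y\ge0$ has mean $\nu\le1$ and variance at most $\sigma^2\nu/2$, then $\mathbb E\psi(Y)\le-\sigma\nu/2$.*

*Proof.* Note that $\psi(u)=-\sigma u$ for $u\le1$, and $\psi(u)=u^q-\kappa$ for $u\ge1$.

(a) By scaling, assume $r=1$, and put $b=d^2$ and $u=t^2$. The function
$$f(u)=(b+u)^q+1-u^q-\kappa(b+1)^q$$
is convex on $[0,1]$, because $f''(u)=q(1-q)[u^{q-2}-(b+u)^{q-2}]\ge0$. Concavity of the $q$th power gives $f(0)\le0$, and $f(1)=-\sigma(b+1)^q\le-\sigma$. Thus $f(u)\le-\sigma u$ on $[0,1]$.

For $u\ge1$, concavity gives $(b+u)^q\le(b+1)^q+u^q-1$. Hence $(b+u)^q-\kappa(b+1)^q\le u^q-\kappa$.

(b) The first branch of the maximum is decreasing. For the second, use $(u+u')^q\le u^q+(u')^q$.

(c) We have $u^q-1\le q(u-1)$. Also $q+\sigma\le1$, since $2^{1-q}\le2-q$. It follows that $\psi(u)\le-\sigma u+(u-1)_+$, so it suffices to show that $\mathbb E(Y-1)_+\le\sigma\nu/2$.

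If $\nu\ge1/2$, then
$$\mathbb E(Y-1)_+\le\tfrac12\mathbb E|Y-\nu|\le\tfrac\sigma2\sqrt{\nu/2}\le\sigma\nu/2 .$$
If $\nu<1/2$, then $(Y-1)_+\le(Y-\nu)^2/(4(1-\nu))$, whose mean is at most $\sigma^2\nu/4\le\sigma\nu/2$. ∎

**Lemma 5.** *For $z>2$ there is $c>0$ such that all vectors $y,D$ satisfy*
$$\|y+D\|^z\ge\|y\|^z+z\|y\|^{z-2}\langle y,D\rangle+c\|y\|^{z-2}\|D\|^2+c\|D\|^z .$$

*Proof.* This is a standard form of uniform convexity. The Hessian of $\|\cdot\|^z$ at $x$ is at least $z\|x\|^{z-2}I$. So the first-order Taylor remainder is at least
$$z\|D\|^2\int_0^1(1-\theta)\,\big|\,\|y\|-\theta\|D\|\,\big|^{z-2}d\theta .$$
The integral is continuous and homogeneous of degree $z-2$ in $(\|y\|,\|D\|)$, and it is positive away from $(0,0)$. By compactness, it is at least a constant times $\|y\|^{z-2}+\|D\|^{z-2}$. ∎

**Lemma 6.** *Let $z\ge1$ and $\tau>0$, and let $f_1,f_2,\dots$ be at most $p$ vectors of norm at most $\tau$. For all vectors $h$ and $\mu$,*
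$$M\|h-\mu\|^z+\sum_j\|f_j-\mu\|^z\ge\sum_j\|f_j\|^z-zp\,\tau^{z-1}\|h\|-\theta_M\tau^z,$$
*where $\theta_M=\sup_{x\ge0}(zpx-Mx^z)$ tends to $0$ as $M\to\infty$.*

*Proof.* Convexity gives $\|f_j-\mu\|^z\ge\|f_j\|^z-z\tau^{z-1}\|\mu\|$. Now use $\|\mu\|\le\|h\|+\tau x$ with $x=\|h-\mu\|/\tau$. For $z=1$, $\theta_M=0$ once $M\ge p$. For $z>1$, $\theta_M$ is proportional to $M^{-1/(z-1)}$. ∎

### 5.2 Proof of Theorem 1

Fix at most $K$ centers in $\mathbb R^p$, and let $\mu_i$ denote the center assigned to observation $i$. Let $U$ be spanned by $SV$ and these centers, and put $b_i=\|P_USe_i\|$. The orthogonal complement of $SV$ in $U$ has dimension at most $K$. By Lemma 3(b) and (c),
$$\sum_i\omega_ib_i^2\le4\delta^2A+2KA/m\le6\delta^2A .$$
Since $b_i=0$ whenever $y_i=0$, Hölder's inequality gives
$$\sum_ib_i^z\le\Big(\sum_i\omega_ib_i^2\Big)^{z/2}\Big(\sum_i\|y_i\|^z\Big)^{1-z/2}\le(\sqrt6\,\delta)^zA. \tag{4}$$

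The number $\|Sx_i-\mu_i\|$ is the Euclidean norm of the pair
$$\big(\|Sv_i-\mu_i+P_USe_i\|,\ \|P_{U^\perp}Se_i\|\big).$$
Each entry differs by at most $b_i$ from the corresponding entry of $(\|Sv_i-\mu_i\|,\,t_i)$. By Minkowski's inequality and (4),
$$\Big|\Big(\sum_i\|Sx_i-\mu_i\|^z\Big)^{1/z}-\Big(\sum_i\big(\|Sv_i-\mu_i\|^2+t_i^2\big)^{z/2}\Big)^{1/z}\Big|\le4\delta A^{1/z}.$$

Now minimize both expressions over the centers. The second is minimized by centers in $SV$. By Lemma 3(a), its minimum lies between $(1-\delta)L^{1/z}$ and $(1+\delta)L^{1/z}$, where $L=L(\mathcal C,t)$. With $F=L^{1/z}+4A^{1/z}$, we obtain
$$|\mathrm{cost}_w(\mathcal C)^{1/z}-L^{1/z}|\le\delta F .$$
Both terms on the left are at most $2F$. The mean value theorem then gives
$$|\mathrm{cost}_w(\mathcal C)-L|\le z(2F)^{z-1}\delta F\le4\delta F^z\le128\,\delta(L+A).\qquad∎$$

### 5.3 Proof of Theorem 2

If $m>p$, the claims are immediate. If $A=0$, then $\Psi=0$, and only Step 3 below is needed. We therefore assume $m\le p$ and $A>0$.

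*Step 1: the number of features.* The list averages to at most $\mathbf 1$, so $\mathbb E\rho_i(w')\le1$ and $0\le g\le A$. Put $G=g(T)+\delta A$. By the choice of $T$,
$$T^\beta\le\frac{G}{g(1)+\delta A}\le\frac2\delta,\qquad g(\zeta)-g(T)\le G\big((\zeta/T)^\beta-1\big)\quad\text{for }\zeta\ge T. \tag{5}$$
Thus $N=O(\delta^{-1/\beta})$ and $\|w\|_0=O(Nm/\delta^2)=O(K\delta^{-4-1/\beta})$.

*Step 2: the stopping rule.* Let $w$ be the average of the draws $w^1,\dots,w^N$. Since $\rho_i$ is linear in the weights, $\rho_i(w)=Y_i+Y_i'$, where
$$Y_i=\frac1N\sum_l\rho_i(w^l)\mathbb 1\{\rho_i(w^l)\le T\},\qquad Y_i'=\frac1N\sum_l\rho_i(w^l)\mathbb 1\{\rho_i(w^l)>T\}.$$
The mean $\nu_i$ of $Y_i$ is at most $1$, and its variance is at most $T\nu_i/N\le\sigma^2\nu_i/2$. Also $\sum_ir_i^z\nu_i=g(T)$. Subadditivity of the $q$th power gives
$$\mathbb E(Y_i')^q\le N^{1-q}\,\mathbb E\big[\rho_i(w')^q\mathbb 1\{\rho_i(w')>T\}\big].$$
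By Lemma 4(b) and (c),
$$\mathbb E\Psi(w)\le-\frac\sigma2g(T)+N^{1-q}\int_{(T,\infty)}\zeta^{q-1}\,dg(\zeta).$$
By Fubini's theorem and (5), the integral equals
$$(1-q)\int_T^\infty\big(g(\zeta)-g(T)\big)\zeta^{q-2}\,d\zeta\ \le\ G\,T^{q-1}\frac{\beta}{1-q-\beta}.$$
Since $T\ge1$, we have $N/T\le1+2/\sigma^2$. Equation (2) therefore yields
$$\mathbb E\Psi(w)\le\frac\sigma2\big(G-g(T)\big)\le\delta A .$$

As $\psi\ge-\sigma$, the variable $\Psi+A$ is nonnegative. By Markov's inequality, each trial succeeds with probability at least $1-\frac{1+\delta}{1+2\delta}\ge\delta/2$. The expected running time is therefore polynomial.

*Step 3: the guarantee.* The output $w$ is admissible, being an average of admissible vectors. Put $t_i=\|e_i\|_w$ and $\Delta=\sum_i(r_i^z-t_i^z)_+$. By concavity and monotonicity,
$$(d^2+r_i^2)^q-(d^2+t_i^2)^q\le(r_i^z-t_i^z)_+\qquad\text{for all }d .$$
Evaluating at the optimal centers for $L(\widehat{\mathcal C},t)$ gives
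$$L(\widehat{\mathcal C},r)\le L(\widehat{\mathcal C},t)+\Delta. \tag{6}$$
Next apply Lemma 4(a) at the optimal centers for $L(\mathcal C,r)$. Indices with $r_i=0$ have $t_i=0$ and need no correction term. We get
$$L(\mathcal C,t)+\Delta\le\kappa L(\mathcal C,r)+\Psi(w)\le\kappa L(\mathcal C,r)+2\delta A. \tag{7}$$

Suppose that $\mathrm{cost}_w(\widehat{\mathcal C})\le\gamma\,\mathrm{cost}_w(\mathcal C)$, and let $\delta\le1/256$. Theorem 1, applied to $w$ and both partitions, gives
$$L(\widehat{\mathcal C},t)\le\gamma(1+O(\delta))L(\mathcal C,t)+O(\gamma\delta A).$$
Combining this with (6), (7) and $\gamma\ge1$, we find
$$L(\widehat{\mathcal C},r)\le\gamma(\kappa+O(\delta))L(\mathcal C,r)+O(\gamma\delta A).$$
Theorem 1, applied to the weights $\mathbf 1$, turns this into
$$\mathrm{cost}(\widehat{\mathcal C})\le\gamma(\kappa+O(\delta))\,\mathrm{cost}(\mathcal C)+O(\gamma\delta A).$$
Finally, $A=O(\mathrm{OPT})=O(\mathrm{cost}(\mathcal C))$. Taking $\delta=c\,\varepsilon$ with $c$ small enough completes the proof. ∎

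### 5.4 Proof of Theorem 3

Call a minimizer of $\mathrm{cost}_w$ *tidy* if it keeps observations with equal images $Sx_i$ together. A tidy minimizer always exists: take optimal centers and assign each image to its nearest center, breaking ties by index.

**Claim.** *Let $z\ge1$, and let $M$ be large enough in Instance 1. For every $w$ with $\|w\|_0\le s$, every tidy minimizer puts two different heavy points in one cluster.*

This is clear for $w=0$. Otherwise, rescale so that $\sum_jw_j=p$. Then $\|Su\|=1$ and
$$1+w_j\le\|S(u+\xi_j)\|^2\le(1+\sqrt p)^2 .$$
Suppose that the heavy points lie in $K$ different clusters. Apply Lemma 6 to each cluster, with $\tau=1+\sqrt p$ and $\|Sh_k\|\le K\eta$. Since $\eta\to0$ as $M\to\infty$, the weighted cost is at least
$$\sum_j(1+w_j)^{z/2}-o(1)\ \ge\ \sum_jw_j^{z/2}+\Gamma-o(1),$$
uniformly in $w$.

On the other hand, we may merge $h_1$ with $h_2$ and give the light points their own cluster, with center $Su$. This partition has weighted cost at most $\sum_jw_j^{z/2}+H$. Since $H<\Gamma$, it is strictly better for large $M$. The claim follows.

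We now bound the true cost of a tidy minimizer. Two heavy points in one cluster contribute at least $2M(\eta/2)^z=H$. Let $\mu_k$ be the centers, and let $U$ be the span of the vectors $\mu_k-u$. For $z\le2$, the light points contribute at least
$$\sum_j\mathrm{dist}(\xi_j,U)^z\ge\sum_j\mathrm{dist}(\xi_j,U)^2\ge p-K .$$
Using the heavy points as centers and assigning all light points to $h_1=0$ shows that
$$\mathrm{OPT}\le p\,(2+2p^{-1/2})^{z/2}. \tag{8}$$
Each unselected feature contributes $1$ to the sum defining $\Gamma$, so $\Gamma\ge p-s$. Letting $H\uparrow\Gamma$ gives
$$R_z(K,p,s)\ge\frac{2p-s-K}{p\,(2+2p^{-1/2})^{z/2}},$$
which is the stated bound. ∎

### 5.5 Proof of Theorem 4

*Upper bound.* Put $C_0=4C_1$, $m=\lfloor s/C_0\rfloor$, $\delta=1/2$ and $\Lambda=2p/m=\Theta(p/s)$. Every vector in the list of Lemma 2 has at most $s$ nonzero entries.

For a uniform member $w$ of the list, let $\tau_i=\|Sy_i\|$. Then $\tau_i^2\le\Lambda\|y_i\|^2$ always, and $\mathbb E\tau_i^2\le\|y_i\|^2$. Consequently,
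$$\mathbb E\tau_i^z\le\Lambda^{z/2-1}\|y_i\|^z,\qquad \mathbb E\tau_i^{z-2}\le(1+\Lambda^{z/2-2})\|y_i\|^{z-2},$$
where the second bound uses Jensen's inequality when $z\le4$. By Markov's inequality, some member of the list satisfies
$$\sum_i\tau_i^z\le3\Lambda^{z/2-1}A,\qquad \sum_i\tau_i^{z-2}\|y_i\|^2\le3(1+\Lambda^{z/2-2})A. \tag{9}$$
We select such a member.

Let $\widehat{\mathcal C}$ be a $\gamma$-approximate minimizer of $\mathrm{cost}_w$, and let $\mu_i$ be the optimal center of the cluster of $Sx_i$. Put $D_i=Sa_i-\mu_i$. All the $D_i$ lie in a subspace $U$ of dimension at most $2K$. Comparing with the reference solution gives
$$\sum_i\|Sy_i+D_i\|^z\le\gamma\sum_i\tau_i^z .$$
Apply Lemma 5 to each term, together with
$$z|\langle Sy_i,D_i\rangle|\le c\|D_i\|^2+\frac{z^2}{4c}\|P_USy_i\|^2 .$$
This yields
$$c\sum_i\|D_i\|^z\le\frac{z^2}{4c}\sum_i\tau_i^{z-2}\|P_USy_i\|^2+(\gamma-1)\sum_i\tau_i^z. \tag{10}$$

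Since $y_i=P_Vy_i+e_i$, Lemma 3(a) gives $\|P_USy_i\|^2\le3\|y_i\|^2+2\|P_USe_i\|^2$. Since $\tau_i^{z-2}\le\Lambda^{z/2-1}\omega_i$, Lemma 3(c) gives
$$\sum_i\tau_i^{z-2}\|P_USe_i\|^2\le\frac{4K}m\Lambda^{z/2-1}A .$$
Substituting these bounds and (9) into (10), we obtain
$$\sum_i\|D_i\|^z=O\Big(1+\Lambda^{z/2-2}+\Big(\frac Ks+\gamma-1\Big)\Lambda^{z/2-1}\Big)A. \tag{11}$$

It remains to return to the original space. Let $\widetilde\mu_i\in V$ satisfy $S\widetilde\mu_i=P_{SV}\mu_i$. These vectors are constant on each cluster of $\widehat{\mathcal C}$. As $S(a_i-\widetilde\mu_i)=P_{SV}D_i$, Lemma 3(a) gives $\|a_i-\widetilde\mu_i\|\le\sqrt2\|D_i\|$. Hence
$$\mathrm{cost}(\widehat{\mathcal C})\le\sum_i\big(\|y_i\|+\sqrt2\|D_i\|\big)^z=O\Big(A+\sum_i\|D_i\|^z\Big).$$
The upper bound follows from (11) and $A=O(\mathrm{OPT})$.

*Lower bound: the first two terms.* The price is always at least $1$, which also covers the second term when $z\le4$. For $z>4$, use Instance 1. By convexity and the power mean inequality, every $w$ in the definition of $\Gamma$ satisfies
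$$\sum_j\big[(1+w_j)^{z/2}-w_j^{z/2}\big]\ge\sum_jw_j^{z/2-1}\ge s\,(p/s)^{z/2-1}.$$
By the Claim in Section 5.4, a tidy minimizer has true cost at least $H$. By (8), $\mathrm{OPT}\le2^zp$. Letting $H\uparrow\Gamma$ gives $R_z(K,p,s)\ge2^{-z}(p/s)^{z/2-2}$.

*Lower bound: the third term.* Use Instance 2, with $M$ so large that $\eta\le\min\{1/2,\,2/\ell\}$. Then $\|\xi_j-h_k\|\le1$ for $j\in J_k$, so $\mathrm{OPT}\le p$.

Fix $w$ with $\|w\|_0\le s$, and fix a tidy minimizer. Call an index $k$ *crowded* if $h_k$ shares its cluster with a different heavy point. Let $\chi$ be the number of crowded indices. We claim that $\chi>K/8$.

Suppose instead that $\chi\le K/8$. Call a light point *isolated* if it forms a cluster by itself. The heavy points occupy at least $K-\chi$ clusters, so at most $\chi$ light points are isolated. Fewer than $K/4$ blocks contain more than $4s/K$ selected features. Thus more than $K/2$ indices $k$, and so at least two, have all of the following properties:

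- $k$ is not crowded;
- $J_k$ contains at most $4s/K$ selected features;
- no $\xi_j$ with $j\in J_k$ is isolated.

Let $k$ and $k'$ be two such indices. Let $\tau$ be the largest value of $\sqrt{w_j}$ over the non-isolated light points $\xi_j$. Then $\|Sh_k\|^2\le\eta^2(4s/K)\tau^2$, and so
$$M\|Sh_k\|^z\le H\Big(\frac{4s}{K\ell}\Big)^{z/2}\tau^z\le4^{-z-1}\tau^z. \tag{12}$$
The same holds for $k'$. Tidiness gives $Sh_k\ne Sh_{k'}$, so $\tau>0$.

Merge the clusters of $h_k$ and $h_{k'}$, and place their center at the origin. Their light points are not isolated, so their images have norm at most $\tau$. By (12), $\|Sh_k\|$ and $\|Sh_{k'}\|$ are at most $M^{-1/z}\tau$. Lemma 6 and (12) show that the weighted cost rises by at most
$$2\big(4^{-z-1}+zpM^{-1/z}+\theta_M\big)\tau^z .$$
For large $M$, chosen independently of $w$, this is less than $4^{-z}\tau^z$.

Now take a non-isolated light point $\xi_j$ with $\sqrt{w_j}=\tau$. Its cluster contains another observation, whose $j$th coordinate is at most $1/2$. Their images are at least $\tau/2$ apart, so one of them is at least $\tau/4$ from its center. Giving the freed center to that observation saves at least $4^{-z}\tau^z$. This contradicts optimality, and so $\chi>K/8$.

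Different heavy points are at distance $\sqrt2\|h_1\|$. In any cluster, all but at most one of them are therefore at least $\|h_1\|/\sqrt2$ from the center. The true cost is thus at least $(\chi/2)\,2^{-z/2}H$. Dividing by $\mathrm{OPT}\le p$ gives
$$R_z(K,p,s)=\Omega\Big(\frac Kp\Big(\frac ps\Big)^{z/2}\Big)=\Omega\Big(\frac Ks\Big(\frac ps\Big)^{z/2-1}\Big).$$
The largest of the three terms is at least a third of their sum, which completes the proof. ∎
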